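# THE COMPUTATIONALLY FEASIBLE POWER OF NEURAL NET RISK

Claude

*Autonomous unpublished manuscript*

Classification AMS 2020: 62G08, 62K99, 62M45, 68Q17, 68Q32, 68T07

Keywords: Neural Networks, Computational Learning Theory, Design of Experiments, Oracle Inequalities, Statistical-Computational Gaps, Tensor PCA, High Dimensionality

**Abstract:** In high dimensions, single hidden-layer nets with $\ell_1$ bounded weights can be estimated with mean square risk of order $((\log d)/N)^{1/2}$ if computation is unlimited. We determine the best power attainable in polynomial time when the inputs may be chosen, for risk bounds that allow approximation error, under product input distributions. For the tanh activation it is $1/2$. For the squared rectified linear unit, and for every other activation with bounded second derivative that is not infinitely differentiable, it is $1/3$. The upper bounds are unconditional, logarithmic in $d$, and use designs fixed in advance. The lower bound assumes the tensor PCA conjecture and holds for all sequential designs.

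Barron and McDonald [1] give risk bounds for a neural net posterior, with power $1/3$ for normal errors and $1/4$ for general errors, and ask whether the power $1/2$ is computationally feasible. Their sequel [2] reports that risk control and polynomial-time sampling have not been obtained for the same prior. As recalled below, with independent inputs no positive power should be expected to be feasible. We therefore couple the inputs, leaving the distribution of each one unchanged. The answer then differs for the two activations given as examples in [1].

**Function Model:** The activation has $|\psi|\le1$ and $|\psi'|\le1$ on $[-1,1]$, and $\psi'$ has Lipschitz constant at most $1$. Inputs lie in $[-1,1]^d$, with one coordinate held at $-1$. The class $\mathcal F_V$ of nets of variation at most $V$ consists of all finite sums $\sum_k c_k\psi(w_k\cdot x)$ with $\|w_k\|_1\le1$ and $\sum_k|c_k|\le V$.

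**Data Model:** Loss is measured in the norm $\|\cdot\|$ of $L^2(P)$, for a known product distribution $P=P_1\times\cdots\times P_d$. At each of $N\ge3$ inputs $X$, a response $Y$ is drawn independently from a conditional distribution with mean $f(X)$ and $E[Y^2|X]\le\tau^2$, where $\tau\ge V$ is known. As in the resolvability bounds of [1], $f$ need not be a net. Its approximation error is $\epsilon_f=\inf_{g\in\mathcal F_V}\|f-g\|$.

A design is *sequential* if each input may depend on earlier responses, and *fixed* if all inputs are chosen, possibly at random, before any response is seen. Time counts real arithmetic operations, with singular value decompositions at polynomial cost, and includes evaluation of $\hat f$ at a point. Samples, interval probabilities and moments of the $P_j$ are available. Write $\Lambda=\log(Nd)$. The letter $C$ denotes constants, absolute unless otherwise indicated.

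**Need for Design:** The following obstruction is standard. For $x_1,\ldots,x_k\in\{\pm1\}$, the sum over signs $\sum_\sigma\sigma_1\cdots\sigma_k\,\psi(b+t\sum_i\sigma_ix_i)$ equals $x_1\cdots x_k$ times a $k$th difference of $\psi$. So, unless $\psi$ is a polynomial, a parity of $k$ coordinates is a net whose variation does not depend on $d$. A polynomial-time estimator from independent inputs, with risk a positive power of $(\log d)/N$, would learn noisy $k$-sparse parities in time $d^C$ with $C$ independent of $k$. That task is believed to need time $d^{\Omega(k)}$.

**Matrix Inequalities:** We use two results from [3]. Let $Z_i$ be independent mean zero $d_1\times d_2$ matrices with operator norms at most $R$, and let $\sum EZ_iZ_i^{\rm T}$ and $\sum EZ_i^{\rm T}Z_i$ have norms at most $v$. Bernstein's inequality is
$$\Pr\{\|\textstyle\sum Z_i\|_{op}\ge t\}\le(d_1+d_2)\exp\{-t^2/(2v+2Rt/3)\}.$$
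For any independent bounded symmetric $Z_i$, the trace inequality is $E\,{\rm tr}\exp\sum Z_i\le{\rm tr}\exp\sum\log Ee^{Z_i}$.

**Lemma:** *Frequencies of a Net.* Each $g\in\mathcal F_V$ is an absolutely convergent sum $\sum_\omega c_\omega\chi_\omega$, with $\chi_\omega(x)=e^{i\omega\cdot x}$, such that for all $t\ge1$,
$$\sum_\omega|c_\omega|\,\|\omega\|_1\le CV,\qquad\sum_\omega|c_\omega|\,\|\omega\|_1\min\{1,\|\omega\|_1/t\}\le CV/\sqrt t.\tag{1}$$

**Proof of Lemma:** Extend $\psi$ to have period $4$ by cubic Hermite interpolation on $[1,3]$. Its Fourier coefficients satisfy $\sum n^4|a_n|^2\le C$. The $n$th term of $\psi(w\cdot x)$ has $\|\omega\|_1\le\pi|n|/2$. Apply Cauchy-Schwarz, using $\sum_{n\ge1}n^{-2}\le C$ and $\sum_{n\ge1}n^{-2}\min\{1,n^2/t^2\}\le C/t$. ∎

**Coupled Design:** Let $m=2^L$ be the largest power of two with $2m^3\le NV^2/(\tau^2\Lambda)$. Assume $m\ge2$, since otherwise $\hat f=0$ satisfies the risk bound below.

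Give each coordinate an independent uniform *label* in $\{1,\ldots,m\}$. For $0\le\ell\le L$, split the labels into $2^\ell$ equal intervals, the *blocks* of level $\ell$. We identify a block $J$ with the set of coordinates whose labels it contains. Write $x_{>J}$ for the coordinates with later labels and $x_{\le J}$ for the rest.

Draw *anchors* $z_1,\ldots,z_m$ independently from $P$. Set $q=m\lfloor N/(2(L+1)m^2)\rfloor$, which is at least $N/(4(L+1)m)$, and set $q_\ell=q2^{-\ell}$. For each block $J$ of level $\ell$ and each anchor, take $q_\ell$ inputs that copy $x_{>J}$ from the anchor and draw $x_{\le J}$ afresh. This uses $(L+1)mq\le N/2$ inputs. The remaining inputs are independent draws from $P$. Every input has distribution $P$.

**Estimator:** For $1\le s\le L$, let $H_{j,s}$ be the functions of $x_j$ that are constant on $2^s$ equal subintervals of $[-1,1]$ and orthogonal to those constant on $2^{s-1}$ equal subintervals. Its dimension is less than $2^s$. The component of $e^{i\omega_jx_j}$ in $H_{j,s}$ has norm at most $2^{1-s}|\omega_j|$. Put $H_j=\bigoplus_sH_{j,s}$.

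A *run* with threshold $\theta$ builds a space $W_{j,s}$ at each *stage* $(j,s)$, taking the coordinates in order of label. Let $U_{<J}$ be the span of the constants and the spaces built for labels preceding $J$. At stage $(j,s)$, let $J_0\supset\cdots\supset J_L$ be the blocks containing $j$, and set
$$R_\ell=U_{<J_\ell}\otimes H_{j,s},\qquad\text{so that}\qquad R_0\subset\cdots\subset R_L.$$
We suppress $(j,s)$ in this notation. For a bounded function $h$, let $M_\ell h(z)$ be the projection onto $R_\ell$ of the function $x\mapsto h(x_{\le J_\ell},z_{>J_\ell})$. For a vector-valued $F$, write $[F]$ for the matrix with columns $F(z_i)/\sqrt m$.

Let $u(x)$ list an orthonormal basis of $R_\ell$. The observations for block $J_\ell$ and anchor $z_i$ have $E[Yu(X)]=M_\ell f(z_i)$. Estimate this by the average of the vectors $Yu(X)$, replacing by zero those longer than $T_\ell=\tau\sqrt{q_\ell m/\Lambda}$. This gives an estimate $\hat M_\ell$ of $[M_\ell f]$. Retain its left singular vectors with singular values exceeding
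$$\theta_{\ell,s}=\theta\,2^{(\ell+s)/2}.$$
Let $W_{j,s}$ be the span of the vectors retained at all levels, together with their projections onto $R_0,\ldots,R_L$. The run *fails*, and stops, once the total dimension built, counting the constants, exceeds $m$.

Try $\theta=\theta_0,2\theta_0,4\theta_0,\ldots$, where $\theta_0=C_0\tau\sqrt{\Lambda/q}$ with $C_0$ a large constant. Let $U$ be the span built by the first run that does not fail. Since $\|\hat M_\ell\|_{op}\le T_0\le N\theta_0$, at most $2+\log_2N$ runs are needed. Finally, estimate the coefficients of $f$ in an orthonormal basis of $U$ by averages over the independent inputs. The result is $\hat f$.

Each basis function is a linear combination of products of an earlier basis function and a step function. So the procedure takes time polynomial in $N$ and $d$.

**Lemma:** *Accuracy of the Matrices.* With probability at least $1-1/N$, for all runs, stages and levels,
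$$\|\hat M_\ell-[M_\ell f]\|_{op}\le\theta_{\ell,s}/2.\tag{2}$$

**Proof of Lemma:** Fix one of the thresholds and a block $J$. The space $U_{<J}$ is built without the observations of block $J$. Condition on the labels, the anchors and the other blocks. If the run has not failed before $J$, then $\dim R_\ell\le m2^s$.

The vector $\zeta=Yu(X)$ has $E\zeta\zeta^{\rm T}\preceq\tau^2I$, because $u$ depends only on freshly drawn coordinates. By the Cauchy-Schwarz and Markov inequalities, truncation moves its mean by at most $\tau^2\sqrt{m2^s}/T_\ell=\tau\sqrt{2^s\Lambda/q_\ell}$. This also bounds the operator norm of the bias of $\hat M_\ell$.

The centered matrix is a sum of $mq_\ell$ independent terms, with $R=2\tau/\sqrt{q_\ell\Lambda}$ and $v=\tau^22^s/q_\ell$. By Bernstein's inequality its norm is at most $C\tau\sqrt{2^s\Lambda/q_\ell}$, except with probability $(Nd)^{-10}$. A union bound finishes the proof. ∎

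**Discarded Directions:** Regarding $M_\ell h(z)$ as a function of $(x_{\le J_\ell},z_{>J_\ell})$ identifies $M_\ell$ with the orthogonal projection onto $R_\ell\otimes L^2(x_{>J_\ell})$. These projections increase with $\ell$. Put $\Delta_\ell=M_\ell-M_{\ell-1}$, with $M_{-1}=0$.

Let $Q$ be the projection onto $R_L\ominus W_{j,s}$, acting on the first factor. The space $W_{j,s}$ is invariant under projection onto each $R_\ell$, so $Q$ commutes with each $M_\ell$. Thus $Q\Delta_\ell$ is an orthogonal projection. On the event (2) we have $\|[QM_\ell f]\|_{op}\le\frac32\theta_{\ell,s}$, and hence
$$\|[Q\Delta_\ell f]\|_{op}\le3\theta_{\ell,s}.\tag{3}$$

Fix $g\in\mathcal F_V$, and put $e=f-g$ and $\epsilon=\|e\|$. Let $\Pi_U$ be the projection onto $U$.

**Lemma:** *Decomposition of the Error.* The projections $Q\Delta_\ell$, over all $(j,s,\ell)$, are mutually orthogonal. Moreover
$$\|g-\Pi_Ug\|^2\le\sum_{j,s,\ell}\|Q\Delta_\ell g\|^2+\Gamma,\qquad E\Gamma\le CV^2/m.\tag{4}$$

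**Proof of Lemma:** Let $U_b$ be the span built through label $b$, and let $A_b=U_b\otimes L^2(x_{>b})$. Then $A_0=L^2(P)$ and $A_m=U$. Let $K_b$ be the functions of the coordinates with label $b$ that are orthogonal to the constants and to each $H_j$. Then $A_{b-1}$ is the orthogonal sum of $A_b$, the ranges of $QM_L$ for the stages with label $b$, and $U_{b-1}\otimes K_b\otimes L^2(x_{>b})$. This proves the orthogonality.

The last of these spaces is orthogonal to the span $\mathcal G$ of all products of elements of spaces $H_j$ having distinct labels, the empty product included. So we may take $\Gamma={\rm dist}^2(g,\mathcal G)$. The factor $e^{i\omega_jx_j}$ has variance at most $\min\{1,\omega_j^2\}\le|\omega_j|$. Its component orthogonal to the constants and to $H_j$ has norm at most $|\omega_j|/m$. Expanding the product gives
$${\rm dist}^2(\chi_\omega,\mathcal G)\le\sum_{j<j'\text{ with equal labels}}|\omega_j\omega_{j'}|+\sum_j\omega_j^2/m^2.$$
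The expectation is at most $\|\omega\|_1^2/m$. Now use Minkowski's inequality and (1). ∎

Finer levels have fewer observations per block, so their thresholds grow like $2^{\ell/2}$. The next lemma shows that their share of $g$ shrinks at the same rate.

**Lemma:** *Factorization.* For each $(j,s,\ell)$ one can write $\Delta_\ell g(z)=Tb(z)$, where $b(z)$ lies in the unit ball of a Hilbert space and $T$ has Hilbert-Schmidt norm at most $v_{j,s,\ell}$. The map $b$ and the number $v_{j,s,\ell}$ depend on the labels but not on the anchors or observations. Moreover
$$\sum_{j,s}v_{j,s,\ell}\le CV\ \text{ for each }\ell,\qquad EB\le CLV,\quad\text{where } B=\sum_{j,s,\ell}2^{(\ell+s)/2}v_{j,s,\ell}.\tag{5}$$

**Proof of Lemma:** For $\ell\ge1$, let $S=J_{\ell-1}\setminus J_\ell$, and let $E_S$ average over the coordinates in $S$. We claim $M_{\ell-1}=M_\ell E_S$. If $S$ follows $J_\ell$, this is immediate. If $S$ precedes $J_\ell$, it holds because each $W_{j',s'}$ with $j'\in S$ consists of functions with mean zero in $x_{j'}$. So, setting $E_S=0$ when $\ell=0$,
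$$\Delta_\ell h=M_\ell(h-E_Sh).\tag{6}$$

The function $\chi_\omega-E_S\chi_\omega$ is a product whose factor in $x_S$ is bounded by $2\min\{1,\|\omega_S\|_1\}$. Hence $\Delta_\ell\chi_\omega(z)=b_\omega(z)a_\omega$, where the scalar function $b_\omega$ is bounded by $1$ and is determined by the labels, and the vector $a_\omega$ has norm at most
$$\gamma_\omega=4\cdot2^{-s}|\omega_j|\min\{1,\|\omega_S\|_1\}.$$
For $\ell=0$, replace the minimum by $1$.

Put $v=v_{j,s,\ell}=\sum_\omega|c_\omega|\gamma_\omega$ and $p_\omega=|c_\omega|\gamma_\omega/v$, omitting zero terms. Let $b(z)$ have entries $\sqrt{p_\omega}\,b_\omega(z)$, and let $T$ have columns $c_\omega a_\omega/\sqrt{p_\omega}$. Then $\|T\|_{HS}\le v$. Separating real and imaginary parts makes the factorization real.

The first claim in (5) follows from (1). For $\ell\ge1$, Jensen's inequality gives $E\min\{1,\|\omega_S\|_1\}\le\min\{1,2^{-\ell}\|\omega\|_1\}$. So (1), with $t=2^\ell$, shows that each level contributes at most $CV$ to $EB$. ∎

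**Lemma:** *Few Anchors Suffice.* On the event (2), the final run has
$$\sum_{j,s,\ell}\|Q\Delta_\ell g\|^2\le4\epsilon^2+12\,\theta B+\Gamma',\tag{7}$$
where $\Gamma'\ge0$ and $E\Gamma'\le CL^2V^2/m+CLV\epsilon/\sqrt m$.

**Proof of Lemma:** Condition on the labels and fix $(j,s,\ell)$. Write $\hat E$ for the average over anchors and $E_z$ for integration under $P$. The operators $Q$ and $T$ depend on the anchors, so we need two comparisons that hold uniformly over them.

First let $\eta=\sup_{|a|\le1}\{E_z(a\cdot b)^2-2\hat E(a\cdot b)^2\}$. Introduce an independent copy of the anchors, write $y'-2y=\frac32(y'-y)-\frac12(y'+y)$, and symmetrize with random signs $\sigma_i$. This gives
$$E\eta\le\tfrac1m\,E\sup_{|a|\le1}\sum_i(3\sigma_i-1)(a\cdot b(z_i))^2.$$
Given the anchors, the $b(z_i)$ span at most $m$ dimensions. Also $(e^{2t}+e^{-4t})/2\le1$ for $0\le t\le1/5$. The trace inequality, applied to $\frac15(3\sigma_i-1)b(z_i)b(z_i)^{\rm T}$, yields $E\eta\le5\log(m+1)/m$. Applying the definition of $\eta$ to the rows of $QT$, the function $G=Q\Delta_\ell g$ has
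$$E_z|G|^2\le2\hat E|G|^2+\eta v^2.$$

Second, by (6), $\Delta_\ell e(z)$ is a projection of the function $\tilde e(z)=(e-E_Se)(\cdot,z_{>J_\ell})$. The map $\tilde e$ does not depend on the data, and $E_z|\tilde e|^2\le\epsilon^2$. So $\eta'=\|(\hat E-E_z)\,\tilde e\otimes b\|_{HS}$ has $E\eta'\le\epsilon/\sqrt m$, and
$$|(\hat E-E_z)\langle Q\Delta_\ell e,G\rangle|\le\eta'v.$$

The matrix $[G]=QT[b]$ has nuclear norm at most $v$. Combining the two comparisons with (3),
$$\tfrac12\|G\|^2+E_z\langle Q\Delta_\ell e,G\rangle\le\hat E\langle Q\Delta_\ell f,G\rangle+\tfrac12\eta v^2+\eta'v\le3\theta_{\ell,s}v+\tfrac12\eta v^2+\eta'v.$$
Sum over $(j,s,\ell)$, and let $A$ be the left side of (7). By orthogonality, the summed left side is at least $A/2-\epsilon\sqrt A\ge A/4-\epsilon^2$. Take $\Gamma'=\sum(2\eta v^2+4\eta'v)$ and use (5). ∎

**Lemma:** *Size of the Threshold.* There is a random variable $\bar\theta$ such that the final run has $\theta\le\bar\theta$ on the event (2), and
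$$E[\bar\theta\,|\,\text{labels}]\le CL(V/m+\epsilon/\sqrt m).\tag{8}$$

**Proof of Lemma:** By (2) and Weyl's inequality, the number of vectors retained from $\hat M_\ell$ is at most the total number of singular values of $[M_\ell g]$ and $[M_\ell e]$ exceeding $\theta_{\ell,s}/4$.

The nuclear norm of $[M_\ell g]$ is at most $2^{1-s}\sum_\omega|c_\omega\omega_j|$. So $g$ accounts for at most $CV/\theta$ vectors in a whole run.

For a fixed block $J$ of level $\ell$, the spaces $U_{<J}\otimes H_{j,s}$ with $j\in J$ are orthogonal. By Bessel's inequality, the squared Hilbert-Schmidt norms of their matrices $[M_\ell e]$ sum to at most $\epsilon_J^2=\hat E\|e(\cdot,z_{>J})\|^2$. So $e$ accounts for at most $16\hat\epsilon^2/\theta^2$ vectors, where $\hat\epsilon^2=\sum_J2^{-{\rm level}(J)}\epsilon_J^2$. Given the labels, $\hat\epsilon^2$ has mean $(L+1)\epsilon^2$.

Each retained vector adds at most $L+1$ dimensions. A run therefore cannot fail if $\theta\ge\theta_*=C(LV/m+\hat\epsilon\sqrt{L/m})$. Take $\bar\theta=\theta_0+2\theta_*$, and note that $\theta_0\le C\sqrt L\,V/m$ by the choice of $m$. ∎

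**Theorem:** *The Power 1/3 is Feasible.* For every activation in the function model and every product distribution, the coupled design and the polynomial-time estimator above give
$$E\|\hat f-f\|^2\le12\,\epsilon_f^2+C\,V^{4/3}\Big(\frac{\tau^2\log(Nd)}N\Big)^{1/3}(\log N)^4.$$

**Proof:** The quantity $B$ depends only on the labels, so (5) and (8) give $E[\bar\theta B]\le CL^2(V^2/m+V\epsilon/\sqrt m)$. Off the event (2), use $\|g-\Pi_Ug\|\le V$. Then (4) and (7) yield
$$E\|g-\Pi_Ug\|^2\le5\epsilon^2+CL^4V^2/m.$$
Hence $E\|f-\Pi_Uf\|^2\le12\epsilon^2+CL^4V^2/m$. Estimating at most $m$ coefficients adds at most $2\tau^2m/N\le V^2/m$. Substitute the value of $m$ and take the infimum over $g$. ∎

Apart from the powers of $\log N$, this has the form $V^{4/3}((\log d)/N)^{1/3}$ of the normal-error bound in [1]. Here only a second moment of the errors is needed.

**Analytic Activations:** Suppose now that $\psi(z)=\sum_k\psi_kz^k$ with $\kappa=\sum_k|\psi_k|2^{k/2}$ finite. This includes tanh, whose radius of convergence $\pi/2$ exceeds $\sqrt2$. Such nets are nearly sparse in a known basis, so no singular vectors need to be estimated.

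**Theorem:** *The Power 1/2 is Feasible for Tanh.* If $\kappa<\infty$, there is a fixed design, with each input distributed as $P$, and a polynomial-time estimator with
$$E\|\hat f-f\|^2\le12\,\epsilon_f^2+C_\kappa\Big[V\Big(\frac{\tau^2\log(Nd)}N\Big)^{1/2}(\log N)^3+\frac{\tau^2}N\Big].$$

**Proof:** Let $\phi_a$ be the products of orthonormal polynomials of the $P_j$, and let $f_a$ be the coefficients of $f$. The coefficients of $x_j^k$ have absolute sum at most $\sqrt{k+1}\le2^{k/2}$. Set $L=\lceil\log_2N\rceil$. Truncating the series for $\psi$ puts each net in $\mathcal F_V$ within $\kappa V/\sqrt N$ of a polynomial $g$ of degree at most $L$ with $\sum|g_a|\le\kappa V$.

Let $n$ be the largest power of two with $1\le n\le N/(4L^4)$. If there is none, then $N$ is bounded and $\hat f=0$ suffices. Perform $L$ independent rounds. In each, give the coordinates independent uniform labels in $\{1,\ldots,2L^2\}$. For each label $b$ and each scale $0\le k\le\log_2n$, draw $2^k$ anchors. For each anchor take $n2^{-k}$ inputs that copy $x_{>b}$ from it and draw the rest afresh. This uses at most $N/2$ inputs. The others are independent draws from $P$.

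A round starts with the list consisting of the zero index. At label $b$, the candidates are the listed indices and their extensions by one coordinate with label $b$, up to degree $L$. For each candidate and each anchor of scale $k$, estimate
$$M_a(z)=\int\phi_a(x)f(x_{\le b},z_{>b})\,P(dx)$$
by the average of $Y\phi_a(X)$ truncated at $\tau\sqrt{n2^{-k}/\Lambda}$. By the truncation argument for (2), the error is at most $\delta_k=C\tau\sqrt{\Lambda2^k/n}$, except with probability $(Nd)^{-10}$. The new list consists of the candidates for which some estimate exceeds $2\delta_k$ in magnitude.

When the estimates are accurate, Bessel's inequality allows at most $\tau^2/\delta_k^2$ survivors per anchor, and so at most $Ln\le N$ in all. We output zero if a list is longer. Thus the time is polynomial, and all estimates are accurate with probability at least $1-1/N$.

Put $\theta=6L\delta_0$, and consider an index $a$ of degree at most $L$ with $|f_a|\ge\theta$. Its coordinates get distinct labels with probability at least $3/4$. Its restriction $a'$ to labels at most $b$ has $E_zM_{a'}^2\ge\theta^2$, by Cauchy-Schwarz. Some scale then has $P\{|M_{a'}|>3\delta_k\}>L2^{-k}$. Indeed, $|M_{a'}|\le\tau\le3\delta_k$ at the last scale, so otherwise
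$$E_zM_{a'}^2\le9\delta_0^2+\sum_k18\delta_k^2L2^{-k}\le9\delta_0^2(1+2L^2)<\theta^2.$$
Except with probability $e^{-L}$, an anchor of that scale has $|M_{a'}|>3\delta_k$. Also $2L^2e^{-L}\le1/4$, since $N\ge4L^4$. So, with probability at least $1/2$, the labels and anchors of a round ensure that accurate estimates put $a$ on its final list. All rounds miss with probability at most $1/N$. Such misses contribute at most $\tau^2/N$ to the risk.

From the independent inputs, estimate the coefficients on the final lists by truncated averages. Except with probability $1/N$, all are within $\theta/2$. Set to zero the estimates smaller than $\theta$ in magnitude, and clip the resulting function to $[-\tau,\tau]$. Before clipping, each coefficient of degree at most $L$, other than the misses, has squared error at most
$$3\min\{f_a^2,\theta^2\}\le6(f_a-g_a)^2+6\theta|g_a|.$$
Coefficients of higher degree have $g_a=0$. The risk is therefore at most $6\|f-g\|^2+6\kappa V\theta+C\tau^2/N$, and $\theta\le C\tau L^3\sqrt{\Lambda/N}$. ∎

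No design improves on the power $1/2$ for tanh in high dimensions. This follows from Assouad's lemma, applied with normal errors and uniform inputs to sums of $\sqrt N$ terms $\pm cN^{-1/2}\tanh x_j$.

**Hardness Assumption:** Fix $k\ge3$ and let $D=n^k$. A *spike* is a unit vector $u=D^{-1/2}s_1\otimes\cdots\otimes s_k$, with the $s_i$ independent and uniform on $\{\pm1\}^n$. Tensor PCA [4] asks to distinguish a standard normal $G$ in $R^D$ from $\lambda u+G$. We assume the following form of the tensor PCA conjecture.

*For each $k\ge3$ and $0<\eta<1/4$, with $\lambda=D^{1/4-\eta}$, no randomized polynomial-time test has both error probabilities tending to zero along an infinite sequence of $n$.*

The same statement for symmetric spikes $s^{\otimes k}$ implies this one, by restriction to an off-diagonal block. Evidence for the conjecture includes sum-of-squares lower bounds [5]. There is also a reduction from a hypergraph planted clique problem, for tests with small false positive probability [6].

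The first step is to represent a spike by a net whose variation is a power of $n$ that does not grow with $k$.

**Lemma:** *Products from a Rough Activation.* Suppose $\psi$ is not infinitely differentiable on $(-1,1)$. There is an integer $s$ such that, for each $k>s$, the following holds for infinitely many $n$. For any $w_1,\ldots,w_k$ with $\|w_i\|_1\le\sqrt n$, some net of variation at most $n^{s+2}$ is within $n^{-10k}$ of $\prod_i(w_i\cdot x)$ wherever $\max_i|w_i\cdot x|\le\log n$.

**Proof of Lemma:** Constants here may depend on $k$. Choose $b_*<1$ and $s\ge2$ so that $\psi$ is not $C^{s-1}$ on some compact subinterval of $(-b_*,b_*)$. Let $\nabla_t^k$ be the $k$th forward difference with step $t$, and set
$$\Omega(h)=\max\{|\nabla_t^k\psi(b)|:0\le t\le h,\ |b|\le b_*-4kh\}.$$
A theorem of Marchaud type [7, Chapter 6] states that a continuous function whose $k$th differences on a compact interval are uniformly $O(t^s)$, with $s\le k$, is $C^{s-1}$ there. So $\Omega(h)\ge h^s$ for arbitrarily small $h$.

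Let $K=2^{k+1}$. Replace such an $h$ by $h/K$ for as long as $\Omega(h/K)>\Omega(h)/K$. This preserves $\Omega(h)\ge h^s$ and increases $\Omega(h)/h$. It must stop, because $\Omega(h)\le2^kh^2$. We may therefore also assume $\Omega(h/K)\le\Omega(h)/K$. Put $n=\lceil1/h\rceil$.

Let $t$ have a fixed smooth bump density rescaled to $[0,h/K]$, and let $\tilde\psi=\psi-(-1)^kE_t\nabla_t^k\psi$. The unshifted term cancels. So $\tilde\psi$ is a smooth signed mixture of shifts of $\psi$ by at most $h$, with total mass at most $2^k$. On $|b|\le b_*-2kh$ it satisfies $|\tilde\psi^{(p)}|\le C_ph^{-p}$ and $|\tilde\psi-\psi|\le\Omega(h)/K$.

At the maximizer defining $\Omega(h)$, it follows that $|\nabla_t^k\tilde\psi|\ge h^s/2$. By the mean value theorem, there is $|b_0|\le b_*-3kh$ such that $F(y)=\tilde\psi(b_0+hy)$ has
$$|F^{(k)}(0)|\ge n^{-s}/2,\qquad|F^{(p)}|\le C_p\ \text{ on }[-1,1].$$

For $p>k$, choose $\mu_0,\ldots,\mu_{p-1}$ with $\sum_j\mu_jj^i=k!\,1\{i=k\}$ for $0\le i<p$. For $|y|\le k\log n$, Taylor's theorem gives
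$$\frac n{F^{(k)}(0)}\sum_j\mu_jF(jn^{-1/k}y)=y^k+O\big(n^{s+1-p/k}(\log n)^p\big).$$
Take $p$ large, and apply this in the polarization identity
$$\prod_i(w_i\cdot x)=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\Big(\sum_i\sigma_iw_i\cdot x\Big)^k.$$
The inner weights, including the shift, have $\ell_1$ norm at most $b_*+hpk\sqrt n$, which is below $1$ for large $n$. The variation is $O(n^{s+1})$. Finally, finite sums approximate the mixtures uniformly. ∎

The next lemma is a Gaussian version of the revealment inequality of Schramm and Steif [8], and the proof adapts theirs.

**Lemma:** *Averaging Removes What a Design Sees of the Noise.* Let $G=(G_1+G')/\sqrt2$, with $G_1,G'$ independent standard normal in $R^D$. A procedure with independent internal randomness sequentially chooses vectors $\phi_1,\ldots,\phi_N$ and observes $\nu\,G\cdot\phi_t$ plus independent standard normal errors. Suppose $E\sum_t\phi_t\phi_t^{\rm T}\preceq NI$, and suppose its output vector $Z$ has mean zero. Then
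$$E\big|E[Z|G_1]\big|^2\le2N\nu^2E|Z|^2.\tag{9}$$

**Proof of Lemma:** Let $\mathcal T$ be the record of the procedure, including its internal randomness. Given $\mathcal T$, the vector $G$ is normal with covariance $\Sigma=(I+\nu^2\sum\phi_t\phi_t^{\rm T})^{-1}$. Hence $E[I-\Sigma]\preceq N\nu^2I$.

Let $h(G)$ be a combination of Hermite polynomials of degree exactly $p\ge1$, with symmetric leading tensor $A$, so that $Eh^2=p!|A|^2$. Expanding $h$ in the Hermite polynomials of the conditional distribution and keeping the top degree gives
$${\rm Var}[h|\mathcal T]\ge p!\,\langle A,\Sigma^{\otimes p}A\rangle.$$
The matrix $I-\Sigma^{\otimes p}$ is at most the sum of $p$ copies of $I-\Sigma$, one acting on each factor. Consequently $E(E[h|\mathcal T])^2\le pN\nu^2Eh^2$.

Let $Z_p$ be the degree $p$ Hermite part of $E[Z|G]$. Then $E|Z_p|^2=E\langle Z,E[Z_p|\mathcal T]\rangle$, so Cauchy-Schwarz gives $E|Z_p|^2\le pN\nu^2E|Z|^2$. The left side of (9) equals $\sum_{p\ge1}2^{-p}E|Z_p|^2$, and $\sum p2^{-p}=2$. ∎

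**Theorem:** *No Power Above 1/3 is Feasible for a Rough Activation.* Assume the tensor PCA conjecture. Let $\psi$ be any activation in the function model that is not infinitely differentiable on $(-1,1)$, such as $\frac12z_+^2$. Let the free coordinates be uniform on $\{\pm1\}$ under $P$, let $V=1$, and let the errors be standard normal. Fix any $A\ge0$.

(a) If $\alpha>1/3$, no polynomial-time procedure, even with a sequential design, has $E\|\hat f-f\|^2\le d^A(\epsilon_f^2+N^{-\alpha})$ for all $N,d$ and all $|f|\le1$.

(b) If $\alpha>3/7$, no polynomial-time procedure with a fixed design has $E\|\hat f-f\|^2\le d^AN^{-\alpha}$ for all $N,d$ and all $f\in\mathcal F_1$.

**Proof:** Suppose there is such a procedure. We hide the unknown spike among many known ones, so that the procedure must estimate it along with them. We then average many of its outputs to remove the noise.

*Parameters.* Let $\gamma_0=1/2$ in case (a) and $\gamma_0=3/4$ in case (b). In both cases $\gamma_0(1/\alpha-1)<1$. Fix $0<\eta<1/200$ so small that $\gamma=\gamma_0+8\eta$ satisfies
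$$(\gamma+6\eta)/\alpha-\gamma<1-2\eta.\tag{10}$$
Fix $k$ with $k\eta>s+2+A$. Let $n$ grow through the values given by the product lemma, and set $d=kn+1$ and $D=n^k$. Eventually $n^{s+2}$ and $d^A$ are at most $D^\eta$. Put
$$\lambda=D^{1/4-\eta},\quad c=D^{-\gamma},\quad r=\lfloor D^{\gamma-2\eta}\rfloor,\quad\nu=2c/\lambda,\quad N=\lceil D^{(\gamma+6\eta)/\alpha}\rceil.$$
Then $r\le D$, $N\le D^2$ and $\nu^2D\le4D^{-\gamma-6\eta}$. Constants may now depend on $k$. Call a quantity *negligible* if it is eventually smaller than every power of $D$.

Split the free coordinates into $k$ groups of size $n$, and let $\phi(x)=x^{(1)}\otimes\cdots\otimes x^{(k)}$. The map from $T\in R^D$ to $f_T(x)=T\cdot\phi(x)$ is an isometry into $L^2(P)$.

*Denoising a sum of spikes.* Let $T=S+\nu G$, where $S$ is $c$ times a sum of $r$ or $r-1$ independent spikes and $G$ is independent standard normal. Run the procedure on simulated observations of $f_T$, enforcing its time bound and its limit of $N$ inputs. Clip $\hat f$ to $[-1,1]$, estimate its $D$ coefficients on $\phi$ from $D^3$ random points, and project the result onto the unit ball. Call this $\hat T$. Always $|\hat T-S|\le2$. We claim that
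$$E|\hat T-S|^2\le\rho,\qquad\text{where }\rho=CD^{-\gamma-5\eta}.\tag{11}$$

At a corner of the cube, each $u\cdot\phi(x)$ has mean zero, variance one and magnitude at most $\sqrt D$. A multilinear function attains its extremes at corners. So Bernstein's inequality, the normal tail bound and a union bound over corners give
$$\sup|f_T|\le C\big(cn\sqrt D+\nu\sqrt{nD}\big)\le1,$$
except with negligible probability.

Each spike function is a product $\prod_i(s_i\cdot x^{(i)}/\sqrt n)$. By Hoeffding's inequality, a factor exceeds $\log n$ in magnitude with negligible probability. This holds both for fixed $s_i$ and $x$ drawn from $P$, and for fixed $x$ in the cube and random $s_i$. Since $rc\,n^{s+2}\le D^{-\eta}$, the product lemma gives a net of variation at most $D^{-\eta}$ within $D^{-9}$ of $f_S$ in $L^2(P)$.

In case (a), the approximation error of $f_T$ is therefore at most $\nu|G|+D^{-9}$. The assumed risk bound gives $E|\hat T-S|^2\le Cd^A(\nu^2D+N^{-\alpha})+CD^{-2}$, which proves (11).

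In case (b), apply the product lemma also to each monomial of $\nu f_G$. Here $\nu\|G\|_1\le\nu D=2D^{-7\eta}$, except with negligible probability. This gives $g\in\mathcal F_1$, chosen without reference to the design, within $2D^{-9}$ of $f_T$ in $L^2(P)$. The design is independent of the spikes, so the same accuracy holds at all $N$ inputs, except with negligible probability. The responses under $g$ and under $f_T$ then differ by at most $2\sqrt ND^{-9}$ in total variation. The risk bound for $g$ proves (11).

*The test.* Let $Y$ be the tensor PCA observation. With an independent standard normal $\tilde G$, form $Y_1=(Y+\tilde G)/\sqrt2$ and $Y_2=(Y-\tilde G)/\sqrt2$. Their noise vectors are independent.

In one *trial*, draw fresh spikes $u_2,\ldots,u_r$ and a fresh standard normal $G'$, and set
$$S_0=c\sum_{i\ge2}u_i,\qquad T=S_0+\nu(Y_1+G')/\sqrt2.$$
Thus $T=S+\nu G$, where $S=S_0$ under the null and $S=S_0+cu$ under the alternative. Flip the signs of the free coordinates independently at random, denoise the flipped tensor, and undo the flips to obtain $\hat T$. The joint distribution of the spikes and $G$ is invariant under flips, so (11) still holds. Output $Z=\hat T-S_0$.

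Let $\bar Z$ be the average of $\lceil1/(N\nu^2)\rceil$ trials, independent given $Y_1$. Declare a spike if
$$|\bar Z|>\lambda c/n\qquad\text{or}\qquad\bar Z\cdot Y_2>\lambda c/4.$$
This takes polynomial time.

*Under the null.* By invariance, the random signs are independent of the flipped $S_0$ and $G$, and hence of everything the procedure does. Undoing the flips therefore gives $EZ=0$. It also makes $E\,\phi(x)\phi(x)^{\rm T}$ diagonal, with entries at most one, for each input $x$ at which $f_T$ is observed. Treating $S_0$ and the signs as internal randomness, (9) applies with $G_1=Y_1$. Together with (11) it gives
$$E|\bar Z|^2\le3N\nu^2\rho.$$
The ratio of this bound to $(\lambda c/n)^2$ is $12n^2N\rho/\lambda^4$, which is $O(D^{-\eta})$ by (10). Also $E(\bar Z\cdot Y_2)^2=E|\bar Z|^2$. So the probability of declaring a spike tends to zero.

*Under the alternative.* Write $u_1=u$. In each trial $Z\cdot u=c+(\hat T-S)\cdot u_1$. By the matrix Bernstein inequality, $\|\sum_iu_iu_i^{\rm T}\|_{op}\le n$ except with negligible probability. The $r$ spikes enter $T$ symmetrically, so
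$$E\big((\hat T-S)\cdot u_1\big)^2=\frac1r\,E\sum_i\big((\hat T-S)\cdot u_i\big)^2\le\frac{2n\rho}r=O(c^2D^{-2\eta}).$$
Hence $\bar Z\cdot u\ge c/2$ with probability tending to one. Given $\bar Z$ and $u$, the statistic $\bar Z\cdot Y_2$ is then normal with mean at least $\lambda c/\sqrt8$ and standard deviation $|\bar Z|$. If $|\bar Z|\le\lambda c/n$, it exceeds $\lambda c/4$ with probability tending to one. If not, the test declares a spike anyway.

Both error probabilities tend to zero, contradicting the conjecture. ∎

**Corollary:** *The Feasible Power.* Consider polynomial-time procedures with designed inputs whose risk, for all product distributions, is at most a constant times $\epsilon_f^2$ plus $N^{-\alpha}$ times powers of $\log(Nd)$. The largest attainable $\alpha$ is $1/2$ for tanh. Under the tensor PCA conjecture it is $1/3$ for the squared rectified linear unit.

**Earlier Work and Remaining Questions:** The power $1/2$ without limits on computation is in [9]. For chosen inputs, Chen, Klivans and Meka [10] learn ReLU nets from noiseless values under the normal distribution, in time polynomial in the width and dimension. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [11] allow arbitrary responses, in time exponential in a power of the inverse accuracy. These works do not determine a risk exponent.

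Sampling with some coordinates held fixed, and extending a list of prefixes, are the ideas of Goldreich and Levin [12] and of Kushilevitz and Mansour [13]. The tanh estimator is a version of their method. Successive singular value truncation is the tensor train construction [14]. It has been used with point evaluations in [15] and for agnostic learning of quantum states in [16]. The exponent $1/3$, with only logarithmic dependence on $d$, comes from sharing observations across a random hierarchy of blocks and from using only as many anchors as features. Hardness results connecting nets with tensor decomposition are in [17], and results for tensor completion from random entries are in [18]. The reduction here allows sequential designs and matches the upper bound.

The estimators above are not themselves single hidden-layer nets, and they use a known product distribution. The matching lower bound concerns risk bounds that allow approximation error. For $f$ exactly in $\mathcal F_V$ and fixed designs, the results place the feasible power for a rough activation between $1/3$ and $3/7$. Its exact value in that case remains open, as does the power for infinitely differentiable activations outside the analytic class treated here.

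## References

[1] A.R. Barron, C. McDonald. "Log Concave Coupling for Sampling from Neural Net Posterior Distributions," extended abstract, *NUS-IMS Workshop on Statistical Machine Learning for High Dimensional Data*, 2024.

[2] C. McDonald, A.R. Barron. "Rapid Bayesian Computation and Estimation for Neural Networks via Log-Concave Coupling," arXiv:2411.17667.

[3] J.A. Tropp. "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, Vol.8, p.1-230, 2015.

[4] A. Montanari, E. Richard. "A Statistical Model for Tensor PCA," *Advances in Neural Information Processing Systems*, 2014.

[5] S.B. Hopkins, P.K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. "The Power of Sum-of-Squares for Detecting Hidden Structures," *Proc. IEEE Symposium on Foundations of Computer Science*, 2017.

[6] M. Brennan, G. Bresler. "Reducibility and Statistical-Computational Gaps from Secret Leakage," arXiv:2005.08099.

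[7] R.A. DeVore, G.G. Lorentz. *Constructive Approximation*, Springer, 1993.

[8] O. Schramm, J.E. Steif. "Quantitative Noise Sensitivity and Exceptional Times for Percolation," *Annals of Mathematics*, Vol.171, p.619-672, 2010.

[9] A.R. Barron, J.M. Klusowski. "Complexity, Statistical Risk and Metric Entropy of Deep Nets using Total Path Variation," arXiv:1902.00800.

[10] S. Chen, A.R. Klivans, R. Meka. "Efficiently Learning Any One Hidden Layer ReLU Network From Queries," arXiv:2111.04727.

[11] I. Diakonikolas, D.M. Kane, V. Kontonis, C. Tzamos, N. Zarifis. "Agnostically Learning Multi-index Models with Queries," arXiv:2312.16616.

[12] O. Goldreich, L.A. Levin. "A Hard-Core Predicate for All One-Way Functions," *Proc. 21st ACM Symposium on Theory of Computing*, p.25-32, 1989.

[13] E. Kushilevitz, Y. Mansour. "Learning Decision Trees Using the Fourier Spectrum," *SIAM Journal on Computing*, Vol.22, p.1331-1348, 1993.

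[14] I.V. Oseledets. "Tensor-Train Decomposition," *SIAM Journal on Scientific Computing*, Vol.33, p.2295-2317, 2011.

[15] A. Nouy. "Higher-Order Principal Component Analysis for the Approximation of Tensors in Tree-Based Low-Rank Formats," *Numerische Mathematik*, Vol.141, p.743-789, 2019.

[16] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. "Learning the Closest Product State," arXiv:2411.04283.

[17] M. Mondelli, A. Montanari. "On the Connection Between Learning Two-Layer Neural Networks and Tensor Decomposition," *Proc. International Conference on Artificial Intelligence and Statistics*, 2019.

[18] B. Barak, A. Moitra. "Noisy Tensor Completion via the Sum-of-Squares Hierarchy," arXiv:1501.06521.
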